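\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}

\title{On the growth of Liapunov functions needed for tightness of
stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent \textbf{Abstract:} Stochastic approximation with a Lipschitz
drift and martingale noise of at most linear growth is known to be
tight if it has a Liapunov function with bounded second derivatives
and quadratic growth. We determine, in dimension at least two, when
growth of order $\|x\|^2/\omega(\|x\|)$ is enough, where $\omega$ is
nondecreasing and at most linear. For Robbins--Monro step sizes that
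decrease in a regular way, such growth guarantees tightness if and
only if an explicit scalar recursion has only bounded solutions. For
step sizes $n^{-\alpha}$ with $1/2<\alpha<1$, the critical $\omega(r)$
is $(\log r)^{\alpha/(1-\alpha)}(\log\log r)^{(2\alpha-1)/(1-\alpha)}$.
For step sizes $1/n$, growth $\|x\|^{2-o(1)}$ is enough and no fixed
power below two is. Whenever the criterion fails, we construct a
globally asymptotically stable system with bounded i.i.d.\
multiplicative noise whose iterates, from a suitable starting point,
go to infinity with probability close to one.

\vspace{.3in}

\noindent \textbf{Key words:} stochastic approximation, tightness of
iterates, Liapunov functions, step sizes, counterexamples

\section{Introduction}

The iterates of the stochastic approximation scheme of \cite{robbins}
follow an ordinary differential equation (o.d.e.) as long as they stay
bounded; see \cite{benaim}, \cite{borkar}. Boundedness needs a
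separate argument. Kamal \cite{kamal} showed that, when the o.d.e.\
has a strict Liapunov function $V$, it is enough to prove tightness.
He also gave a test: the iterates are tight if $V$ has bounded second
derivatives and $\|x\|^2<c(1+V(x))$. The first requirement limits $V$
to at most quadratic growth, so the second asks for the fastest growth
that is left. This paper determines how far the second requirement can
be relaxed.

Quadratic growth has been the usual hypothesis since \cite{gladyshev}.
It is what makes the almost supermartingale theorem of \cite{siegmund}
applicable when the noise grows linearly. It is assumed, together with
bounded second derivatives or a Lipschitz gradient, in the more recent
stability theorems of \cite{vidyasagar} and \cite{karandikar}. Slower
growth is classically allowed by bounding the second moment of the
update by a multiple of $1+V$, as in \cite{duflo}, but that
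strengthens the hypotheses on the drift and the noise. Other routes to
stability use a scaling limit of the drift \cite{meyn} or alter the
step sizes \cite{kamal2}. The trade-off between step sizes and noise
moments is studied in \cite{nguyen}. We know of no earlier
determination of the growth that $V$ must have.

There are three contributions. Throughout, $V$ grows at least like
$\|x\|^2/\omega(\|x\|)$ with $\omega$ nondecreasing and at most
linear, and the step sizes satisfy the assumptions of \cite{kamal},
including the regularity assumption in its section 5.1. The first
contribution is a test for tightness, and hence for almost sure
convergence. It asks that a scalar recursion, built from $\omega$ and
the step sizes $a(n)$, have only bounded solutions. The proof combines
the Liapunov inequality with a comparison to the o.d.e.\ over time
intervals whose length is of order $\log(1/a(n))$.

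The second, and the main one, is that this test cannot be improved in
any dimension $d\geq2$. For every $\omega$ and every step size
sequence that fail the test, we construct a drift and a Liapunov
function with the prescribed growth such that the iterates go to
infinity with probability close to one. The noise is just $\pm sx_n$,
with independent signs and a constant $s$ that may be as small as we
like. Thus the exponential tail hypothesis, which greatly improves the
lock-in probability in \cite{kamal}, does not lower the growth needed
for tightness. Neither does boundedness of the scaled noise.

The third is the evaluation of the test. We find the exact threshold
for each of the step size sequences $n^{-\alpha}(\log n)^{-\beta}$
treated in \cite{kamal}. For example, with $a(n)=n^{-2/3}$ and
$d\geq2$, tightness is guaranteed if and only if
\[
\liminf_{r\to\infty}\frac{\omega(r)}{(\log r)^2\,\log\log r}=0.
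\]
We also show that $\omega$ works for all step size sequences at once
exactly when $\int^\infty \mathrm dr/(r\omega(r))=\infty$. The
sufficiency of this last condition follows from a familiar change of
scale, as in \cite{bihari} and the non-explosion tests of
\cite{khasminskii}. The new part is its necessity.

Section 2 fixes the setting. The test is proved in section 3 and the
counterexamples are constructed in section 4. Section 5 computes the
thresholds.

\section{Preliminaries}

We study the iteration in $\mathbb R^d$
\begin{equation}
x_{n+1}=x_n+a(n)[h(x_n)+M_{n+1}], \label{SA}
\end{equation}
with limiting o.d.e.\ $\dot x(t)=h(x(t))$. Put
$t(n)=\sum_{i<n}a(i)$ and $\F_n=\sigma(x_0,M_1,\ldots,M_n)$. The
following hypotheses are those of \cite{kamal}, with its standing
requirements on $V$ collected in (A4).

\begin{itemize}
\item[\textbf{(A1)}] The map $h$ is globally Lipschitz.
\item[\textbf{(A2)}] The step sizes are positive, $\sum_na(n)=\infty$,
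$\sum_na(n)^2<\infty$, and $a(n)\leq ca(m)$ whenever $n\geq m$.
\item[\textbf{(A3)}] Each $M_n$ is square integrable,
$\E[M_{n+1}|\F_n]=0$, and
$\E[\|M_{n+1}\|^2|\F_n]\leq c(1+\|x_n\|^2)$.
\item[\textbf{(A4)}] The function $V:\mathbb R^d\to[0,\infty)$ is twice
differentiable with bounded second derivatives, $V(x)\to\infty$ as
$\|x\|\to\infty$, and $\nabla V\cdot h\leq0$. The sets
$\{\nabla V\cdot h=0\}$ and $\{V=0\}$ are equal, and are denoted by $H$.
\end{itemize}

Call $\omega:[0,\infty)\to[1,\infty)$ a \emph{gauge} if it is
nondecreasing and $\omega(r)\leq1+r$. Our growth hypothesis is
\begin{itemize}
\item[\textbf{(A5$_\omega$)}]
$1+\|x\|^2\leq c\,\omega(\|x\|)(1+V(x))$ for all $x$.
\end{itemize}
Only the values of $\omega$ at large $r$ matter here. Assumption (A5)
of \cite{kamal} is the case $\omega\equiv1$. We also use the following
regularity of the step sizes.
\begin{itemize}
\item[\textbf{(S)}] There is $\gamma\geq1$ such that
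$a(m)\leq\gamma e^{\gamma(t(n)-t(m))}a(n)$ whenever $n\geq m$.
\end{itemize}
This says that steps a bounded o.d.e.\ time apart have a bounded
ratio, which is the step size assumption of \cite{kamal}, section 5.1.

Given $d$ and the step sizes, we say that $\omega$ \emph{guarantees
tightness} if $\{x_n\}$ is tight for every $x_0$ and all $h$, $V$,
$\{M_n\}$ satisfying (A1), (A3), (A4) and (A5$_\omega$). The constants
in these assumptions are arbitrary.

To state the test, define for $a>0$ and $w\geq1$
\[
\ell(a):=\log(e+1/a),\qquad
\rho(a,w):=\min\left\{1,\ \frac{\log(1+wa\ell(a))}{\ell(a)}\right\}.
\]
The function $\ell(a)$ decreases and $a\ell(a)$ increases, so $\rho$
is nondecreasing in each argument. For $q\geq1$ we have
$\ell(qa)\leq\ell(a)\leq(1+\log q)\ell(qa)$ and
$\log(1+qz)\leq q\log(1+z)$. Hence
\begin{equation}
\rho(qa,w)\leq q(1+\log q)\,\rho(a,w). \label{scale}
\end{equation}
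Also $0<\rho(a,w)\leq wa$. The \emph{test recursion} is
\begin{equation}
u_{n+1}=u_n+\kappa\,a(n)\,\rho\big(a(n),\omega(e^{u_n})\big),
\label{test}
\end{equation}
and the test is the condition
\begin{itemize}
\item[\textbf{(T)}] For all $\kappa>0$ and $u_0\geq0$, the solution of
(\ref{test}) is bounded.
\end{itemize}

For step sizes satisfying (A2) and (S), and any gauge, we prove the
following.
\begin{itemize}
\item If (T) holds, then $\omega$ guarantees tightness, and moreover
$x_n\to H$ a.s.\ (Theorem \ref{sufficient}).
\item If (T) fails and $d\geq2$, then $\omega$ does not guarantee
tightness (Theorem \ref{necessary}).
\end{itemize}

The form of $\rho$ has a simple interpretation, with $u_n$ standing
for $\log\|x_n\|$. Under (A5$_\omega$), the whole increase of $V$ over
a range of radii $[r,qr]$ can take place in a shell of relative width
about $q/\sqrt{\omega(r)}$. Outside such shells the drift may point
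outward. A Lipschitz drift needs time of order $\ell(a)$ to bring the
iterate to a shell and take it away again. In that time the noise can
cross a relative width $\sqrt{a\ell(a)}$. So $\log\|x_n\|$ can gain
about $\log(1+\omega a\ell(a))$ in time $\ell(a)$, and it can never
grow faster than linearly in time.

We use one result on stochastic approximation without proof. Under
(A1)--(A4), for each bounded open set $B\supset H$,
\begin{equation}
\Pp[x_n\to H\,|\,x_m\in B]\to1\quad\text{as }m\to\infty. \label{lockin}
\end{equation}
This is Theorem 8 of \cite{borkar}, p.\ 37, in the form used in
\cite{kamal}. The next lemma is Theorem 1 of \cite{kamal}, applied
along a subsequence.

\begin{lemma}\label{subsequence}
Assume (A1)--(A4). If $\{x_{n_k}\}$ is tight for some deterministic
$n_k\uparrow\infty$, then $x_n\to H$ a.s., and $\{x_n\}$ is tight.
\end{lemma}

\begin{proof}
Given $\epsilon>0$, take a bounded open $B\supset H$ with
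$\Pp[x_{n_k}\in B]\geq1-\epsilon$ for all $k$. By (\ref{lockin}) with
$m=n_k$, $\Pp[x_n\to H]\geq1-\epsilon$. So $x_n\to H$ a.s. As $H$ is
compact, $\sup_n\|x_n\|<\infty$ a.s., which gives tightness.
\end{proof}

Below, $c$ stands for a finite positive constant whose value may change
at each occurrence. Constants with subscripts are fixed.

\section{A condition for tightness}

Assume (A1)--(A4) and (A5$_\omega$) throughout this section. Write
$W=1+V$ and $Q(x)=1+\|x\|^2$. Taylor's formula, as in the proof of
Theorem 3 of \cite{kamal}, gives
\begin{equation}
\E[W(x_{n+1})|\F_n]\leq W(x_n)+ca(n)^2Q(x_n). \label{onestep}
\end{equation}
Since $\omega(r)\leq1+r$, (A5$_\omega$) gives $\|x\|\leq c_*W(x)$ for
some $c_*$. Using (A5$_\omega$) again,
\begin{equation}
Q(x)\leq c\,v\,\omega(c_*v)\quad\text{whenever } W(x)\leq v.
\label{level}
\end{equation}
The first lemma shows that the last factor in (\ref{onestep}) is
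controlled, for a long time, by the initial value of $W$.

\begin{lemma}\label{track}
There is $K\geq1$ with the following property. Let $m\leq n$,
$T=t(n)-t(m)$, $b=\sum_{m\leq i<n}a(i)^2$ and $v=W(x_m)$. Then
\[
\E[Q(x_n)|\F_m]\leq\min\left\{e^{KT}Q(x_m),\
K(1+be^{KT})\,v\,\omega(c_*v)\right\}.
\]
\end{lemma}

\begin{proof}
By (A1) and (A3), $\E[Q(x_{i+1})|\F_i]\leq(1+ca(i))Q(x_i)$. This gives
the first bound.

Let $y(\cdot)$ solve the o.d.e.\ with $y(t(m))=x_m$, and put
$y_i=y(t(i))$. By (A1) and Gronwall's inequality, for $m\leq i<n$,
\[
y_{i+1}=y_i+a(i)h(y_i)+\varepsilon_i,\qquad
\|\varepsilon_i\|^2\leq ca(i)^4e^{cT}Q(x_m),
\]
where $\varepsilon_i$ is $\F_m$-measurable. Let
$p_i=\E[\|x_i-y_i\|^2|\F_m]$. The martingale property, the inequality
$\|x+y\|^2\leq(1+a)\|x\|^2+(1+1/a)\|y\|^2$ with $a=a(i)$, and the
first bound give
\begin{align*}
p_{i+1}&\leq(1+ca(i))p_i+(1+1/a(i))\|\varepsilon_i\|^2
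+ca(i)^2\E[Q(x_i)|\F_m]\\
&\leq(1+ca(i))p_i+ca(i)^2e^{cT}Q(x_m).
\end{align*}
As $p_m=0$, we get $p_n\leq cbe^{cT}Q(x_m)$. Now $W(y_n)\leq v$ by
(A4), so (\ref{level}) applies to both $y_n$ and $x_m$. The second
bound follows from $Q(x_n)\leq2Q(y_n)+2\|x_n-y_n\|^2$.
\end{proof}

\begin{theorem}\label{sufficient}
Let $d\geq1$ and let $\omega$ be a gauge. Under (A1)--(A4),
(A5$_\omega$), (S) and (T), the iterates are tight and $x_n\to H$ a.s.
\end{theorem}

\begin{proof}
Take $n_0$ such that $a(n)\leq1/(4K)$ for $n\geq n_0$. Define
successively
\[
\ell_k=\ell(a(n_k)),\quad \mu_k=a(n_k)\ell_k,\quad
n_{k+1}=\min\{n:t(n)\geq t(n_k)+\ell_k/(4K)\}.
\]
The length $T_k=t(n_{k+1})-t(n_k)$ of the $k$th block satisfies
$\ell_k/4\leq KT_k\leq\ell_k/2$. By (A2), the sum of $a(n)^2$ over the
block is at most $c\mu_k$, and $\mu_{k+1}\leq c\mu_k$. Also
$\mu_ke^{\ell_k/2}$ is bounded in $k$.

Put $Y_k=W(x_{n_k})+\mu_kQ(x_{n_k})$. For $n_k\leq n\leq n_{k+1}$,
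Lemma \ref{track} gives
\[
\mu_k\E[Q(x_n)|\F_{n_k}]\leq
cY_k\min\{e^{\ell_k/2},\ \mu_k\omega(c_*Y_k)\}.
\]
Summing (\ref{onestep}) over the block, and using
$\log(1+e^{\ell/2})\leq\ell$ for $\ell\geq1$, we obtain
\begin{align*}
\E[Y_{k+1}|\F_{n_k}]
&\leq Y_k\left(1+c\min\{e^{\ell_k/2},\ \mu_k\omega(c_*Y_k)\}\right)\\
&\leq Y_k\exp\left(c\,\ell_k\,\rho\big(a(n_k),\omega(c_*Y_k)\big)\right).
\end{align*}
We bound the exponent by a sum over the preceding block. For $k\geq1$,
(S) gives $\ell_k\leq\ell_{k-1}+\log\gamma+\gamma T_{k-1}\leq
cT_{k-1}$. For $n<n_k$, (A2) and (\ref{scale}) give
$\rho(a(n_k),w)\leq c\rho(a(n),w)$. Hence there is $\kappa$ such that,
for all $k\geq1$,
\begin{equation}
\E[Y_{k+1}|\F_{n_k}]\leq Y_k\exp\Bigg(\kappa\sum_{n=n_{k-1}}^{n_k-1}
a(n)\rho\big(a(n),\omega(c_*Y_k)\big)\Bigg). \label{block}
\end{equation}

Let $\{u_n\}$ solve (\ref{test}) with this $\kappa$, and put
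$Z_k=c_*Y_k\exp(-u_{n_{k-1}})$. If $Z_k\leq1$, then
$\omega(c_*Y_k)\leq\omega(e^{u_n})$ for all $n\geq n_{k-1}$. The
exponent in (\ref{block}) is then at most $u_{n_k}-u_{n_{k-1}}$, so
$\E[Z_{k+1}|\F_{n_k}]\leq Z_k$. Thus $\min\{Z_k,1\}$ is a
supermartingale, and
\[
\Pp[Z_k\geq1\text{ for some }k\geq1]\leq\E[\min\{c_*Y_1e^{-u_0},1\}].
\]
By (T), $\{Y_k\}$ is bounded outside the event on the left. The right
side tends to zero as $u_0\to\infty$. Therefore
$\sup_k\|x_{n_k}\|<\infty$ a.s., and Lemma \ref{subsequence} applies.
\end{proof}

\section{Necessity of the condition}

In this section the step sizes satisfy (A2) and (S), and $\omega$ is a
gauge for which (T) fails. Fix $s\in(0,1]$ with $s\sup_na(n)\leq1/2$.
Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $\{-1,1\}$, and
let $\G_n=\sigma(\xi_1,\ldots,\xi_n)$.

We first build a scalar chain whose drift points outward, except on a
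sequence of thin intervals where it vanishes. The o.d.e.\ cannot cross
these intervals, but the chain crosses all of them with high
probability. We then make this chain a lower bound for $\|x_n\|$ in a
globally asymptotically stable planar system.

\subsection{A scalar chain}

Let $R_1\geq12$, $R_{j+1}\geq8R_j$, $0<\delta_j<1$ and $L\geq18$ be
parameters, to be chosen in section \ref{placing}. The $j$th
\emph{barrier} is the interval $I_j=[R_j,(1+\delta_j)R_j]$. For
$r\geq0$ put
\[
f(r)=3L\,\mathrm{dist}\Big(r,\ [0,R_1/4]\cup\bigcup_jI_j\Big).
\]
The zero set of $f$ does not meet $(R_j/4,R_j)$ or
$((1+\delta_j)R_j,R_{j+1})$. Therefore
\begin{align}
f(r)&\geq L(R_j-r) &&\text{for } R_j/2\leq r\leq R_j, \label{left}\\
f(r)&\geq L(r-(1+\delta_j)R_j)
&&\text{for } (1+\delta_j)R_j\leq r\leq\tfrac34R_{j+1}. \label{right}
\end{align}
Let $N$ be such that $(3L+1)a(n)\leq1$ for $n\geq N$. The chain is
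\begin{equation}
z_N=R_1,\qquad z_{n+1}=z_n+a(n)[f(z_n)+s\xi_{n+1}z_n]\quad(n\geq N).
\label{chain}
\end{equation}
It stays positive, and $z_{n+1}$ is a nondecreasing function of $z_n$.

\subsection{Bounding the probability of being held at a barrier}

Fix $j$, and write $R=R_j$, $R'=R_{j+1}$, $\delta=\delta_j$. Let
$0<\epsilon\leq1/2$. Suppose that deterministic times
$N\leq n_0<n_1<n_2<n_3$ and deterministic scales
$1/8\geq\sigma_{n_0}\geq\sigma_{n_0+1}\geq\cdots\geq\sigma_{n_3}>0$
satisfy:
\begin{itemize}
\item[(H1)] $\sigma_n^2\leq e^{La(n)}\sigma_{n+1}^2$ and
$a(n)\leq\epsilon^4\sigma_{n+1}^2$ for $n_0\leq n<n_3$;
\item[(H2)] $\delta\leq\epsilon\sigma_{n_3}$;
\item[(H3)] $\sum_{n_1\leq n<n_2}s^2a(n)^2/\sigma_n^2\geq1$;
\item[(H4)] both $t(n_1)-t(n_0)$ and $t(n_3)-t(n_2)$ are at least
$\dfrac3L\log\dfrac{R'}{R\epsilon^2\sigma_{n_3}}$.
\end{itemize}
We bound the probability of the event
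\[
\mathcal A=\{R/2\leq z_n<\tfrac34R'\ \text{ for all }n_0\leq n\leq n_3\}.
\]
The three time intervals are used to approach, to cross and to leave
the barrier. The last two steps follow the pattern used for escape from
an unstable equilibrium in \cite{pemantle}: the noise creates a
displacement, and the drift then amplifies it.

Put $y_n=z_n/R-1$ and $X_n=y_n/\sigma_n$. In this subsection all
probabilities and expectations are conditional on $\G_{n_0}$, and $a$
abbreviates $a(n)$. By (\ref{left}) and $f\geq0$, whenever
$z_n\geq R/2$,
\begin{equation}
y_{n+1}\geq y_n+La\,y_n^-+sa(1+y_n)\xi_{n+1}, \label{ystep}
\end{equation}
where $y^-=\max\{-y,0\}$.

\subsubsection{Bound for the approach}

If $-1/2\leq y_n\leq0$, then (\ref{ystep}) gives
\[
\E[(y_{n+1}^-)^2|\G_n]\leq(1-La)^2(y_n^-)^2+a^2.
\]
The same holds if $y_n>0$, since then $y_{n+1}\geq-a$. Let $p_n$ be
the expectation of $(X_n^-)^2$ times the indicator that $z_i\geq R/2$
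for all $n_0\leq i<n$. By (H1) and $(1-La)e^{La}\leq1$,
\[
p_{n+1}\leq(1-La)p_n+\epsilon^4a.
\]
Since $p_{n_0}\leq\sigma_{n_0}^{-2}$, (H4) yields
\[
p_{n_1}\leq e^{-L(t(n_1)-t(n_0))}\sigma_{n_0}^{-2}+\epsilon^4/L
\leq\epsilon^6+\epsilon^4/L\leq\epsilon^3.
\]
By Markov's inequality,
\begin{equation}
\Pp[\mathcal A,\ X_{n_1}<-\epsilon]\leq\epsilon. \label{phase1}
\end{equation}

\subsubsection{Bound for the crossing}

Work on the event $X_{n_1}\geq-\epsilon$. For $n\geq n_1$ define
\[
\eta_n=\frac{sa(n)(1+y_n)}{\sigma_{n+1}},\qquad
\zeta_n=\sum_{i=n_1}^{n-1}\eta_i\xi_{i+1}.
\]
Let $\tau$ be the first $n\geq n_1$ at which $X_n\geq2\epsilon$, or
$\zeta_n\leq-1/2$, or $n=n_2$.

We claim that $X_n\geq\zeta_n-\epsilon$ for $n_1\leq n\leq\tau$. This
is true at $n_1$. If it is true at some $n<\tau$, then $|X_n|\leq1$,
so $|y_n|\leq1/8$ and (\ref{ystep}) applies. We have
$\sigma_n/\sigma_{n+1}\geq1$ and $(1-La)\sigma_n/\sigma_{n+1}\leq1$.
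Using the first inequality if $y_n\geq0$ and the second if $y_n<0$, we
get $X_{n+1}\geq X_n+\eta_n\xi_{n+1}$. The claim follows.

For $n<\tau$ we thus have $-1/2<\zeta_n<3\epsilon$, and
$0<\eta_n\leq\epsilon$ by (H1). So $-1\leq\zeta_\tau\leq4\epsilon$.
Taking expectations in $(\zeta_\tau+1)(4\epsilon-\zeta_\tau)\geq0$ and
using optional stopping,
\[
\E\Bigg[\sum_{n=n_1}^{\tau-1}\eta_n^2\,\Bigg|\,\G_{n_1}\Bigg]
=\E[\zeta_\tau^2|\G_{n_1}]\leq4\epsilon.
\]
If $X_\tau<2\epsilon$, then either $\zeta_\tau^2\geq1/4$, or
$\tau=n_2$ and the sum on the left is at least $(7/8)^2>1/2$ by (H3).
Hence
\begin{equation}
\Pp[X_{n_1}\geq-\epsilon,\ X_\tau<2\epsilon]\leq16\epsilon+8\epsilon.
\label{phase2}
\end{equation}

\subsubsection{Bound for the departure}

Work on the event $\{X_{n_1}\geq-\epsilon,\ X_\tau\geq2\epsilon\}$,
and put $D_n=y_n-\delta$. By (H2), $D_\tau\geq\epsilon\sigma_\tau$.
Let $\tau'$ be the first $n\geq\tau$ at which
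$D_n<\epsilon^2\sigma_n$, or $z_n\geq\frac34R'$, or $n=n_3$. For
$\tau\leq n<\tau'$, (\ref{right}) and (H1) give
\[
D_{n+1}\geq D_n(1+La+\eta_n'\xi_{n+1}),\qquad
\eta_n':=sa\Big(1+\frac{1+\delta}{D_n}\Big)
\leq\frac{3a}{\epsilon^2\sigma_n}\leq3\sqrt a<1.
\]
Thus $D_{n+1}>0$. Since $L\geq18$ and $La\leq1$,
\[
\E\Big[\frac{D_n}{D_{n+1}}\Big|\G_n\Big]
\leq\frac{1+La}{(1+La)^2-9a}\leq\frac1{1+La/2}\leq e^{-La/3}.
\]
It follows that
\[
\epsilon^2\sigma_n\,e^{L(t(n)-t(\tau))/3}/D_n,\qquad \tau\leq n\leq\tau',
\]
is a positive supermartingale with initial value at most $\epsilon$.
On $\mathcal A$ its value at $\tau'$ is at least $1$. Indeed, either
$D_{\tau'}<\epsilon^2\sigma_{\tau'}$, or $\tau'=n_3$, in which case we
use $D_{n_3}\leq R'/R$, $\tau\leq n_2$ and (H4). So
\begin{equation}
\Pp[\mathcal A,\ X_{n_1}\geq-\epsilon,\ X_\tau\geq2\epsilon]\leq\epsilon.
\label{phase3}
\end{equation}
Adding (\ref{phase1}), (\ref{phase2}) and (\ref{phase3}) gives the
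following.

\begin{lemma}\label{attempt}
Under (H1)--(H4), $\Pp[\mathcal A\,|\,\G_{n_0}]\leq26\epsilon$.
\end{lemma}

\subsection{Placing the barriers}\label{placing}

We now read off the parameters from an unbounded solution $\{u_n\}$ of
(\ref{test}). Constants in this subsection may depend on $s$, $\kappa$
and the step sizes. They do not depend on $L$ or on the index $m$
introduced below, which is always taken sufficiently large.

It is convenient to regularize the step sizes by
\[
\hat a(n)=\inf_{i\geq0}\ a(i)\exp\big(\gamma\max\{t(i)-t(n),0\}\big).
\]
By (A2) and (S),
\begin{equation}
\hat a(n)\leq a(n)\leq c\,\hat a(n),\qquad
\hat a(n+1)\leq\hat a(n)\leq e^{\gamma a(n)}\hat a(n+1). \label{hat}
\end{equation}

\subsubsection{Epochs and stretches}

Let $N_m=\min\{n:u_n\geq2^m\}$. The $m$th \emph{epoch} is the set of
times $N_{m-1}\leq n<N_m$. For $n$ in this epoch write
\[
U=2^m,\quad w=\omega(e^U),\quad \lambda_n=\ell(\hat a(n)),\quad
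\Lambda_n=\log(1+w\hat a(n)\lambda_n),
\]
\[
g_n=\hat a(n)\rho(\hat a(n),w)
=\hat a(n)\min\{\lambda_n,\Lambda_n\}/\lambda_n.
\]
The increments of $u_n$ are bounded, so $u_n$ gains at least $U/4$
during the epoch. By (\ref{test}), (\ref{scale}) and (\ref{hat}), there
is $c_0\in(0,1]$ with
\begin{equation}
\sum_{N_{m-1}\leq n<N_m}g_n\geq c_0U. \label{gain}
\end{equation}

Within the epoch, $\lambda_n$ is nondecreasing and $\Lambda_n$ is
nonincreasing. We have $\hat a(n)\lambda_n\leq\sqrt{\hat a(n)}\leq1$
and $w\leq1+e^U$. If $\Lambda_n\geq1$, it follows that
$1/\hat a(n)\leq w^2$, so both $\lambda_n$ and $\Lambda_n$ lie in
$[1,4U]$. Divide the epoch into intervals, called \emph{stretches}, as
follows.
\begin{itemize}
\item Where $\Lambda_n\geq1$, round $\lambda_n$ and $\Lambda_n$ down to
powers of two, $\lambda$ and $\Lambda$. A \emph{fast} stretch is a
maximal interval on which $(\lambda,\Lambda)$ is constant. For it, put
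$\Delta=\min\{\lambda,\Lambda\}$.
\item The times with $\Lambda_n<1$, if there are any, form the
\emph{slow} stretch. There $w\hat a(n)\lambda_n<2$. For it, put
$\Delta=1$.
\end{itemize}
Each fast stretch is either the last with its value of $\lambda$ or
the last with its value of $\Lambda$. There are $m+3$ powers of two in
$[1,4U]$, with sum less than $8U$. So the epoch has at most $3m$
stretches, and their values of $\Delta$ add up to at most $17U$.

Let $G$ be the sum of $g_n$ over a stretch, and put $c_1=c_0/40$.
Discard the stretches with $G<c_1(\Delta+U/m)$. Together they
contribute at most $20c_1U=c_0U/2$ to (\ref{gain}). For each remaining
stretch put $J=\lceil G/(c_1\Delta)\rceil$. Then
\begin{equation}
J\leq\frac{2G}{c_1\Delta},\qquad J\Delta\geq\frac Um,\qquad
\sum J\Delta\geq4U, \label{J}
\end{equation}
where the sum is over the remaining stretches of the epoch. From now
on only these stretches are considered.

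\subsubsection{Scales and attempts}

Fix a stretch and let $c_2=c_1/48$. For $n$ in the stretch, and for the
first time after it, define
\[
\sigma_n^2=\begin{cases}
s^2c_2\lambda\,\hat a(n)&\text{if the stretch is fast},\\
s^2c_2/w&\text{if it is slow}.
\end{cases}
\]
These scales are nonincreasing and at most $1/8$, and
$\sigma_n^2\leq2\sigma_{n+1}^2$ by (\ref{hat}). Let $\sigma_*$ be the
smallest of them, and let $\lambda_*$ be the smallest $\lambda_n$ in
the stretch. In both cases, for $n$ in the stretch,
\begin{equation}
\frac{\hat a(n)}{\sigma_n^2}\leq\frac c{\lambda_*},\qquad
\Delta\leq\lambda_*,\qquad
\log\frac1{\sigma_*}\leq c\lambda_*,\qquad
e^\Delta\leq c\,w\sigma_*^2. \label{facts}
\end{equation}
For a fast stretch these follow from
$\lambda\leq\lambda_n<2\lambda$, $\hat a(n)\geq e^{-\lambda_n}$ and
$w\hat a(n)\lambda_n=e^{\Lambda_n}-1\geq e^\Delta/2$. For the slow
stretch they follow from $w\hat a(n)<2/\lambda_n$, which also gives
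$w\leq2e^{\lambda_*}$.

Put $q_n=s^2\hat a(n)^2/\sigma_n^2$. On a fast stretch
$g_n\leq2\hat a(n)\Delta/\lambda$, and on the slow stretch
$g_n\leq w\hat a(n)^2$. In both cases $g_n\leq2c_2\Delta q_n$. So, by
(\ref{J}), the sum of $q_n$ over the stretch is at least $12J$. By
(\ref{facts}), $q_n\leq ca(n)/\lambda_*\leq1$. We can therefore cut
from the stretch $6J$ consecutive intervals, on each of which the sum
of $q_n$ lies in $[1,2]$. Each has o.d.e.\ length at least
$\lambda_*/c$. Group them into $2J$ consecutive triples, called
\emph{attempts}. Finally put
\[
\epsilon=\Delta^{-1/5}/208,\qquad\delta=\epsilon\sigma_*.
\]

List the stretches of all epochs $m\geq m_0$ in order of time, where
$m_0$ is chosen below. Give each stretch its own $J$ consecutive
barriers, in the same order. Put $N=N_{m_0-1}$ and $R_1=\exp(2^{m_0})$.
If barrier $j$ belongs to a stretch with parameters $\delta$ and
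$\Delta$, set
\[
\delta_j=\delta,\qquad R_{j+1}=8e^{\Delta/4}R_j.
\]
By (\ref{J}), $\log R_j$ gains at least $2^m$ over the barriers of
epoch $m$. By induction, every barrier of that epoch has
$\log R_j\geq2^m$, and hence $\omega(R_j)\geq w$. Since
$\epsilon^{-2}\leq ce^{\Delta/2}$, the last inequality in
(\ref{facts}) gives $e^{\Delta/2}\leq cw\delta^2$. Thus
\begin{equation}
R_{j+1}^2\leq c\,\omega(R_j)\,(\delta_jR_j)^2\quad\text{for all }j.
\label{wide}
\end{equation}

We check (H1)--(H4) for any attempt and any barrier of the same
stretch, with $n_0,\ldots,n_3$ the endpoints of the three intervals.
Conditions (H2) and (H3) hold by construction. The logarithm in (H4) is
at most $c\lambda_*$ by (\ref{facts}). So (H4) holds for a sufficiently
large $L\geq\max\{18,\gamma\}$ that does not depend on $m$. Fix this
$L$. The first part of (H1) follows from (\ref{hat}). For the second,
note that
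\[
a(n)/\sigma_{n+1}^2\leq c/\lambda_*,\qquad
\epsilon^4\geq208^{-4}\lambda_*^{-4/5},
\]
and that $\lambda_*\to\infty$ as $m\to\infty$, uniformly over the
stretches. So (H1), and the requirement on $N$ in (\ref{chain}), hold
once $m_0$ is large.

\subsubsection{Bound for the probability of escape}

Let $j(n)$ be the largest $j$ with
$\max_{N\leq i\leq n}z_i\geq\frac34R_j$. Call an attempt starting at
time $n_0$ \emph{bad} if barrier $j(n_0)$ belongs to the stretch of
the attempt and the event $\mathcal A$ occurs for this barrier. By
Lemma \ref{attempt}, an attempt is bad with probability at most
$26\epsilon$, conditionally on the past. So the probability that at
least $J$ of the $2J$ attempts of a stretch are bad is at most
\[
4^J(26\epsilon)^J=2^{-J}\Delta^{-J/5}\leq(J\Delta)^{-1/5}
\leq(m2^{-m})^{1/5}.
\]
Let $\mathcal E_1$ be the event that this happens for no stretch. Its
complement has probability at most
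$\sum_{m\geq m_0}3m(m2^{-m})^{1/5}$, which tends to zero as
$m_0\to\infty$.

Since $\sum_na(n)^2<\infty$, the series
$\sum_n\log(1+sa(n)\xi_{n+1})$ converges a.s. Hence the event
\[
\mathcal E_2=\Big\{\prod_{i=k}^{n}(1+sa(i)\xi_{i+1})\geq\tfrac23\
\text{ for all }n\geq k\geq N\Big\}
\]
also has probability tending to one as $m_0\to\infty$. On
$\mathcal E_2$, since $f\geq0$, we have
$z_n\geq\frac23\max_{N\leq i\leq n}z_i\geq R_{j(n)}/2$.

Suppose that $\mathcal E_1\cap\mathcal E_2$ occurs, and that at the
start of a stretch $j(n)$ is at least the index of its first barrier.
This holds for the first stretch. An attempt that is not bad either
finds $j(n)$ already beyond the barriers of the stretch, or increases
$j(n)$. There are more than $J$ such attempts. So at the end of the
stretch, $j(n)$ is at least the index of the first barrier of the next
one. By induction this is true of every stretch. The stretches end at
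deterministic times, so we have proved the following.

\begin{lemma}\label{escape}
For every $p<1$, the parameters of (\ref{chain}) can be chosen so that
(\ref{wide}) holds and
\[
\Pp[z_n\geq\underline z_n\text{ for all }n\geq N]\geq p
\]
for a deterministic sequence $\underline z_n\geq3$ with
$\underline z_n\to\infty$.
\end{lemma}

\subsection{A stable system in the plane}

Fix the parameters of Lemma \ref{escape}, and put $\underline z_n=3$
for $n<N$. We use polar coordinates $(r,\theta)$ with
$|\theta|\leq\pi$, and unit vectors $e_r$, $e_\theta$. The drift will
have radial part $f$ in a sector around $\theta=0$. A very slow
rotation will carry the solutions of the o.d.e.\ out of this sector,
after which they return to the origin.

\subsubsection{The Liapunov function}

Choose smooth functions as follows.
\begin{itemize}
\item $\psi=0$ on $(-\infty,0]$, $\psi'>0$ on $(0,1)$, and $\psi=1$ on
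$[1,\infty)$.
\item $P(r)=r^2$ on $[0,1]$, $P'>0$ on $(0,2)$, and $P$ is constant on
$[2,\infty)$.
\item $\phi$ is $2\pi$-periodic, zero for $|\theta|\leq1$, and positive
for $1<|\theta|\leq\pi$.
\item $\chi$ is $2\pi$-periodic with values in $[0,1]$, equal to $1$ for
$|\theta|\leq1/2$ and to $0$ for $1\leq|\theta|\leq\pi$.
\end{itemize}
Define
\begin{align*}
S(r)&=\psi(r-1)+\sum_j(\delta_jR_j)^2\,
\psi\Big(\frac{r-R_j}{\delta_jR_j}\Big),\\
V&=P(r)+S(r)(2+\sin\theta)+\psi(r-1)\,r^2\phi(\theta).
\end{align*}
Then $V$ is smooth, equals $\|x\|^2$ on the unit disc, and vanishes
only at the origin. The barriers are disjoint and $R_{j+1}\geq8R_j$.
So, for $r\geq1$,
\[
|S''(r)|\leq c,\qquad 0\leq S'(r)\leq cr,\qquad S(r)\leq2r^2.
\]
The Cartesian second derivatives of a product of $F(r)$ and a smooth
periodic function of $\theta$ are bounded by
$c(|F''|+|F'|/r+|F|/r^2)$. Hence $V$ has bounded second derivatives.

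If $(1+\delta_j)R_j\leq r\leq(1+\delta_{j+1})R_{j+1}$, then
$V\geq(\delta_jR_j)^2$, and (\ref{wide}) gives
\[
r^2\leq4R_{j+1}^2\leq c\,\omega(r)V.
\]
This proves (A5$_\omega$). As $\omega(r)\leq1+r$, it also shows that
$V\to\infty$ at infinity.

We have $\partial_rV>0$ if $0<r<2$, and also if $r>1$ and
$|\theta|>1$. If $r>1$ and $|\theta|\leq1$, then
$\partial_\theta V=S(r)\cos\theta>0$. So $\nabla V$ vanishes only at
the origin.

\subsubsection{The drift}

Choose a nonincreasing, locally Lipschitz function
$\nu:[0,\infty)\to(0,1]$ such that $r|\nu'(r)|\leq2$ a.e.\ and
\begin{equation}
\sum_na(n)\nu(\underline z_n)\leq1/8. \label{nu}
\end{equation}
This is possible because each interval $[2^k,2^{k+1})$ contains
$\underline z_n$ for only finitely many $n$. One takes the values
$\nu(2^k)$, $k\geq0$, small enough, interpolates linearly, and keeps
$\nu$ constant on $[0,1]$. Define
\[
h=\chi(\theta)f(r)\,e_r
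-\nu(r)\big[\nabla V-\chi(\theta)\psi(r-2)\,(\partial_rV)\,e_r\big].
\]
The functions $f(r)$ and $\nabla V$ are Lipschitz and of size $O(r)$.
They are multiplied here by bounded factors whose derivatives are
$O(1/r)$, and $h(x)=-2\nu(0)x$ on the unit disc. So (A1) holds.

Wherever $\chi(\theta)f(r)\neq0$, we have $|\theta|<1$, $r>3$, and $r$
lies in no barrier. There $\partial_rV=0$. Consequently
\[
\nabla V\cdot h=-\nu(r)\Big[\big(1-\chi(\theta)\psi(r-2)\big)
(\partial_rV)^2+r^{-2}(\partial_\theta V)^2\Big].
\]
If $\chi(\theta)\psi(r-2)=0$, the bracket equals $\|\nabla V\|^2$.
Otherwise $r>2$ and $|\theta|<1$, so $\partial_\theta V>0$. Thus
$\nabla V\cdot h<0$ away from the origin, and (A4) holds with
$H=\{0\}$. In particular the origin is globally asymptotically stable
for the o.d.e.

\subsubsection{The iterates}

Run (\ref{SA}) with $M_{n+1}=s\xi_{n+1}x_n$ and $x_0=(2^NR_1,0)$.
Assumption (A3) is clear. Let $(r_n,\theta_n)$ be the polar
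coordinates of $x_n$. If $r_n\geq3$ and $|\theta_n|\leq1/2$, the
components of $x_{n+1}$ along $e_r$ and $e_\theta$ at $x_n$ are
\[
r_n+a(n)[f(r_n)+s\xi_{n+1}r_n]\qquad\text{and}\qquad
-a(n)\nu(r_n)S(r_n)\cos(\theta_n)/r_n.
\]
The first is at least $r_n/2$. The second is at most
$2a(n)\nu(r_n)r_n$ in absolute value. Therefore
\begin{equation}
\begin{gathered}
r_{n+1}\geq r_n+a(n)[f(r_n)+s\xi_{n+1}r_n]\geq r_n/2,\\
|\theta_{n+1}-\theta_n|\leq4a(n)\nu(r_n).
\end{gathered}
\label{polar}
\end{equation}
Put $z_n=2^{N-n}R_1$ for $n<N$. On the event in Lemma \ref{escape}, we
claim that $r_n\geq z_n$ and $|\theta_n|\leq1/2$ for all $n$. This is
true at $n=0$. If it is true up to time $n$, then
$r_i\geq\underline z_i\geq3$ for $i\leq n$, so (\ref{polar}) and
(\ref{nu}) give $|\theta_{n+1}|\leq1/2$. Also $r_{n+1}\geq z_{n+1}$,
by (\ref{polar}) if $n<N$, and by (\ref{polar}) and the monotonicity
of (\ref{chain}) if $n\geq N$. This proves the claim, and so
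$r_n\to\infty$ on that event.

For $d>2$, write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$. Use
the drift $(h(x'),-x'')$ and the function $V(x')+\|x''\|^2$, and start
with $x''=0$. All the assumptions persist, and the iterates stay in
the plane. We have proved:

\begin{theorem}\label{necessary}
Let $d\geq2$, let the step sizes satisfy (A2) and (S), and let
$\omega$ be a gauge for which (T) fails. Let $p<1$, and let
$s\in(0,1]$ satisfy $s\sup_na(n)\leq1/2$. Then there are $h$ and a
smooth $V$ satisfying (A1), (A4) and (A5$_\omega$) with $H=\{0\}$, and
a point $x_0$, such that the iterates
\[
x_{n+1}=x_n+a(n)[h(x_n)+s\xi_{n+1}x_n],
\]
driven by independent uniform signs $\xi_n$, satisfy
$\Pp[\|x_n\|\to\infty]\geq p$.
\end{theorem}

\begin{corollary}\label{iff}
Let $d\geq2$ and let the step sizes satisfy (A2) and (S). A gauge
guarantees tightness if and only if (T) holds.
\end{corollary}

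\begin{proof}
Combine Theorems \ref{sufficient} and \ref{necessary}. Iterates that
go to infinity with positive probability are not tight.
\end{proof}

\begin{remark}
The restriction $d\geq2$ is needed. If $d=1$ and $H\subset[-R,R]$,
then (A4) forces $xV'(x)>0$, and hence $xh(x)<0$, for $|x|>R$.
Inequality (\ref{onestep}) then holds with $W$ replaced by
$1+(\max\{|x|-R,0\})^2$, which grows quadratically. So (A1)--(A4)
alone give tightness.
\end{remark}

\section{Application: explicit thresholds}

We evaluate (T), first for the step sizes of Lemma 5 of \cite{kamal}
and then for all step sizes at once. Put
\[
\Gamma(w)=\sum_na(n)\rho(a(n),w).
\]
This is finite and nondecreasing in $w$.

\begin{lemma}\label{tests}
(i) If $\liminf_{r\to\infty}\Gamma(\omega(r))/\log r=0$, then (T)
holds.

(ii) Suppose a nonnegative sequence $v_n\to\infty$ satisfies, for all
large $n$,
\[
v_{n+1}-v_n\leq c\,a(n)\rho\big(a(n),\omega(e^{v_n})\big).
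\]
Then (T) fails.
\end{lemma}

\begin{proof}
For (i), given $\kappa$ and $u_0$, choose $r$ with
$u_0+\kappa\Gamma(\omega(r))\leq\log r$. By induction $u_n\leq\log r$
for all $n$. For (ii), as $\rho>0$ we may enlarge $c$ so that the
inequality holds for all $n$. The right side of (\ref{test}) is
nondecreasing in $u_n$. So with $\kappa=c$ and $u_0=v_0$ we get
$u_n\geq v_n$ for all $n$.
\end{proof}

\begin{theorem}\label{explicit}
Let $d\geq2$, let $\omega$ be a gauge, and let the step sizes be
positive with $a(n)=n^{-\alpha}(\log n)^{-\beta}$ for $n\geq2$.
\begin{itemize}
\item[(a)] If $1/2<\alpha<1$ and $\beta\in\mathbb R$, then $\omega$
guarantees tightness if and only if
$\liminf_{r\to\infty}\omega(r)/\omega_*(r)=0$, where
\[
\omega_*(r)=(\log r)^{\frac{\alpha}{1-\alpha}}\,
(\log\log r)^{\frac{2\alpha-1+\beta}{1-\alpha}}.
\]
\item[(b)] If $\alpha=1$ and $\beta\leq0$, then $\omega$ guarantees
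tightness if and only if
\[
\liminf_{r\to\infty}\frac{\log\omega(r)}{(\log r)^{1/(1-\beta)}}=0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Assumption (A2) is clear, and (S) holds because
$\log(a(n)/a(n+1))=O(1/n)=O(a(n))$. So Corollary \ref{iff} applies.
We write $\asymp$ for equality up to bounded factors, and note that
$\ell(a(n))\asymp\log n$.

(a) For large $w$, let $k$ be an integer with
$k\asymp w^{1/\alpha}(\log w)^{(1-\beta)/\alpha}$, so that
$wa(k)\ell(a(k))\asymp1$. For $2\leq n\leq k$ we have
$wa(n)\ell(a(n))\leq ck/n$, and hence
$\rho(a(n),w)\leq c(k/n)^{(1-\alpha)/2}/\log n$. For $n>k$ we use
$\rho(a,w)\leq wa$. This gives
\begin{align*}
\Gamma(w)&\leq c+c\sum_{n=2}^k\frac{a(n)}{\log n}
\Big(\frac kn\Big)^{\frac{1-\alpha}2}+w\sum_{n>k}a(n)^2\\
&\leq c\,\frac{ka(k)}{\log k}
\leq c\,w^{\frac{1-\alpha}\alpha}(\log w)^{\frac{1-2\alpha-\beta}\alpha}.
\end{align*}
So for each $\epsilon>0$ and all large $r$,
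$\Gamma(\epsilon\omega_*(r))\leq c\,\epsilon^{(1-\alpha)/\alpha}\log r$,
with $c$ independent of $\epsilon$. If $\liminf\omega/\omega_*=0$,
then (T) holds by Lemma \ref{tests}(i).

If instead $\liminf\omega/\omega_*>0$, take
\[
v_n=\sum_{i<n}\frac{a(i)}{\ell(a(i))}\asymp
n^{1-\alpha}(\log n)^{-1-\beta}.
\]
Then $\omega_*(e^{v_n})\asymp n^\alpha(\log n)^{\beta-1}\asymp
1/(a(n)\ell(a(n)))$. Hence $\ell(a(n))\rho(a(n),\omega(e^{v_n}))$ is
bounded away from zero, and Lemma \ref{tests}(ii) applies.

(b) Here $t(n)\asymp(\log n)^{1-\beta}$. Using $\rho\leq1$ for
$n\leq w^2$ and $\rho(a,w)\leq wa$ for $n>w^2$, we get
$\Gamma(w)\leq c(1+\log w)^{1-\beta}$. If the lower limit is zero,
Lemma \ref{tests}(i) applies. If it is positive, take $v_n=At(n)$ with
$A$ a large constant. For large $n$ we then have
$\omega(e^{v_n})\geq n^3$ and $a(n)\geq1/n$, so
$\rho(a(n),\omega(e^{v_n}))=1$. Lemma \ref{tests}(ii) applies.
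\end{proof}

In case (a) the critical rate $\omega_*$ itself is not enough, while
every gauge of smaller order is. In case (b) with $a(n)=1/n$, growth
$V(x)\geq\|x\|^{2-o(1)}$ guarantees tightness, and growth of order
$\|x\|^{2-\epsilon}$ does not for any $\epsilon>0$.

\begin{theorem}\label{osgood}
Let $d\geq2$. A gauge $\omega$ guarantees tightness for every step
size sequence satisfying (A2) if and only if
\[
\int_1^\infty\frac{\mathrm dr}{r\,\omega(r)}=\infty.
\]
If the integral is finite, the guarantee already fails for a
nonincreasing sequence satisfying (A2) and (S).
\end{theorem}

\begin{proof}
Suppose the integral diverges. Then
$F(v)=\int_1^v\mathrm dr/(r\omega(c_*r))$ is increasing, concave and
unbounded on $[1,\infty)$. With $v=W(x_n)$, Jensen's inequality,
(\ref{onestep}) and (\ref{level}) give
\[
\E[F(W(x_{n+1}))|\F_n]\leq F\big(v+ca(n)^2v\,\omega(c_*v)\big)
\leq F(v)+ca(n)^2.
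\]
Hence $\E[F(W(x_n))|\F_0]\leq F(W(x_0))+c$ for all $n$. Tightness
follows from Markov's inequality.

Suppose the integral converges. For $j\geq1$ put
$w_j=\min\{\omega(e^j),j^2\}$, so that $\sum_j1/w_j<\infty$. Let the
step sizes come in consecutive groups, the $j$th consisting of
$\lceil j^6/w_j\rceil$ steps of size $j^{-3}$. The squares of the steps
in this group add up to a number between $1/w_j$ and $1/w_j+j^{-6}$.
The group has o.d.e.\ length at least $1$, and the step size falls by
a factor of at most $8$ from one group to the next. So (A2) and (S)
hold.

For $a=j^{-3}$ we have $w_ja\ell(a)\leq2$, and therefore
$\rho(a,w_j)\geq w_ja/2$. Take $\kappa=2$ and $u_0=1$ in (\ref{test}).
If $u_n\geq j$ at the start of the $j$th group, then $u_n$ gains at
least $1$ during that group. By induction $u_n\to\infty$, and Theorem
\ref{necessary} applies.
\end{proof}

Thus the quadratic growth in Theorem 3 of \cite{kamal} can be replaced
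by growth of order $\|x\|^2/\log\|x\|$, with all other hypotheses
unchanged. For $d\geq2$ it cannot be replaced by
$\|x\|^2/(\log\|x\|)^{1+\epsilon}$ for any $\epsilon>0$.

\end{document}
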